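# The Exact Cost of One-Shot Locally Private Nearest Neighbour Classification via Signed Cap Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Locality-sensitive filters such as FlyNN and CapNN were designed to imitate $k$-nearest neighbours (kNN) classification in Federated Learning (FL) with one round of private communication. We determine how large $k$ must be for any method to achieve this in the local model. Each of $n$ clients holds one labelled point of the unit sphere and sends one $\varepsilon$-differentially private message, with $\varepsilon\le1$ fixed. The server must reproduce the kNN label at any query whose label stays clear when its neighbourhood is enlarged by a factor $c>1$. In dimension $\omega(\log n)$, with neighbourhood radii down to $1/\ln n$, the threshold is $k=n^{(1+\rho)/2+o(1)}$. Here $\rho=1/c^2$ if the enlarged neighbourhood may contain $\theta k$ points of other classes, for a fixed $\theta\in(0,1/2)$, and $\rho=\frac2\pi\arcsin(1/c^2)$ if it contains none. The second exponent is below that of optimal data-independent Locality-Sensitive Hashing (LSH). Both are attained with one CapHash bit per client, using random thresholds and a new filter with signed weights. We also show that, with unlimited interaction, $k\ge n^{1/2+\Omega(1/c^2)}$ remains necessary.

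## 1 Introduction

This work concerns nearest neighbour classification when the data are spread among clients who will not reveal them. Ram and Sinha [2] proposed that clients hash their points, summarise each class in a *filter*, and release the filters with differential privacy. Their method, FlyNN, needs one round of communication and is indifferent to how the data are split. Da Cunha, Rivet, Serafim, Xu and Natale [1] distilled it into CapNN, whose hash bits record membership in random spherical caps. They asked what makes a filter good, and which properties of the hash are responsible.

Privacy gives these questions a quantitative form. A private method cannot follow a single neighbour, so it can imitate kNN only when $k$ is large. The smaller the $k$ it can handle, the finer the structure it can see. This suggests two questions:

1. What is the smallest $k$ for which *any* one-shot private protocol can imitate kNN in high dimension?
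2. Is this value attained by a locality-sensitive filter, and by which one?

As usual in high dimension, we allow an approximation factor $c>1$ in the distances. Call a query *decisive* if some ball around it contains at least $k$ data points, while the ball $c$ times larger contains at most $\theta k$ points outside one class (Definition 4.1). The case $\theta=0$ is a margin condition, of the kind studied in [1, 2]. The case $0<\theta<1/2$ allows noisy labels.

**Our contributions.** We answer both questions in the local model, where each of $n$ clients holds one point. Let

$$\rho=\begin{cases}\dfrac2\pi\arcsin\dfrac1{c^2}&\text{if }\theta=0,\\[2mm] \dfrac1{c^2}&\text{if }0<\theta<\dfrac12.\end{cases}\tag{1}$$

For this summary, the data lie on $\mathbb S^{d-1}$ with $d=\omega(\log n)$, the privacy parameter $\varepsilon\le 1$ is fixed, and radii range down to $1/\ln n$. For every fixed $\delta>0$ and large $n$, we prove the following.

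- If $k\ge n^{(1+\rho)/2+\delta}$, the *signed cap filter* classifies any given decisive query correctly with probability at least $1-1/n$ (Theorem 4.5). Each client sends one bit, which does not depend on $k$, $c$, $\theta$ or the radius.
- If $k\le n^{(1+\rho)/2-\delta}$, every one-shot private protocol errs with probability at least $1/2-o(1)$ on some dataset and decisive query (Theorem 4.8). Message length and computation are unrestricted.
- Even fully interactive private protocols need $k\ge n^{1/2+\Omega(1/c^2)}$ (Theorem 4.9).

For $c=2$, the thresholds are about $n^{0.580}$ with a margin and $n^{0.625}$ with noisy labels. The upper bound also extends to any number of clients, under approximate privacy. The optimal filter and the hardest dataset both come from one explicit harmonic function, which is why the exponents match.

## 2 Related Work

FlyNN builds on the hash of Dasgupta, Stevens and Navlakha [3]. Ram and Sinha [2] prove that it can be trained privately, and that its noiseless version agrees with kNN under a margin condition and a symmetry assumption on the query. The analysis of CapNN in [1] also concerns noiseless counts. For spherical cap filters in similarity search, see [8, 9]. The best exponent of data-independent Euclidean LSH is $1/c^2$ [4, 5]. Our $\rho$ plays the same role for the error of a filter that the LSH exponent plays for search time.

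**Private neighbour counting.** The closest work is that of Andoni, Indyk, Mahabadi and Narayanan [6]. With a trusted curator and approximate privacy, they count $c$-approximate near neighbours with additive error $n^{4c^2/(c^2+1)^2+o(1)}$. Aumüller, Boninsegna and Silvestri [7] obtain this exponent with a simpler filter. For one client, data on the sphere and radii $n^{-o(1)}$, our filter lowers it to $1/c^2$, at the price of a longer hash and slower queries. Hashing has also been used for private kernel density estimation [10, 11]. Minimax rates for private classification are known in fixed dimension under smoothness assumptions [12, 13].

**Lower bounds under local privacy.** Lemma 4.7 is a form of the information inequality of Duchi, Jordan and Wainwright [14]. Edmonds, Nikolov and Ullman [15] showed that factorisation mechanisms are nearly optimal for linear queries in the one-shot local model. Dagan and Feldman [16] used mixtures of product measures with nearly matching moments to show that large-margin halfspaces are hard in that model. Our hard instances have this shape too. Duchi and Rogers [17] used the product structure of transcripts to handle full interaction.

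**Analytic tools.** We borrow from work on population recovery [18, 19] the idea of locating a sample complexity through an extremal problem for analytic functions. Sharpening a similarity with an oscillating polynomial appears in Valiant [20]. The rational functions we use resemble those of Newman [21], and the cosine representation of the Gaussian kernel is that of Rahimi and Recht [22].

## 3 The signed cap classifier

The dataset $(\boldsymbol x_1,y_1),\dots,(\boldsymbol x_n,y_n)\in\mathbb S^{d-1}\times[L]$ is arbitrary, and is split arbitrarily among $K$ clients. In a *one-shot* protocol, each client sends one message, computed from its data, its own coins and public randomness. The server later receives a query $\boldsymbol q\in\mathbb S^{d-1}$ and outputs a class.

The protocol is $(\varepsilon,\delta_0)$-*private* if, for every value of the public randomness, replacing one record of a client changes the probability of any set of its messages from $p$ to at most $e^\varepsilon p+\delta_0$. It is $\varepsilon$-*private* if $\delta_0=0$. The *local model* is the case of one record per client. Throughout, $0<\varepsilon\le1$, the smallest radius of interest is $r_0\in(0,1]$, and

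$$N=\varepsilon n/\sqrt K .$$

In the local model, $N=\varepsilon\sqrt n$.

### 3.1 Previous Methods

A CapHash bit [1] is $h(\boldsymbol v,\tau;\boldsymbol x)=\mathbf 1_{\{\boldsymbol v^\top\boldsymbol x\ge\tau\}}$, with $\boldsymbol v$ Gaussian and $\tau$ fixed. CapNN counts the points of each class in each cap, transforms the counts, and sums the results over the caps that contain the query. FlyNN does the same with another hash and another transformation. In both methods, a hash bit sees the query only as active or inactive.

### 3.2 CapHash with random thresholds

We let the size of the caps vary. Put $a=\ln n$, and assume $n\ge3$. A *random cap* is a pair $(\boldsymbol v,\tau)$, where $\boldsymbol v\sim\mathcal N(0,\boldsymbol I_d)$ and $\tau\sim\mathrm{Unif}[-a,a]$ are independent.

### 3.3 Signed filter

The filter is specified by a function $g\colon(0,\infty)\to\mathbb R$. Its *cost* and *profile* are

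$$\|g\|=\int_0^\infty(1+s)|g(s)|\,ds\qquad\text{and}\qquad\kappa(z)=\int_0^\infty e^{-sz}g(s)\,ds .$$

For a radius $r$, let $F_r(t)=\int_0^\infty\cos(t\sqrt{2s}/r)\,g(s)\,ds$. Given a query $\boldsymbol q$, a cap receives the weight

$$w_{\boldsymbol q,r}(\boldsymbol v,\tau)=2a\,f'(\tau),\qquad\text{where}\quad f(t)=\min\{1,t+a\}\,F_r(t-\boldsymbol v^\top\boldsymbol q).$$

The weight depends on how far the boundary of the cap is from the query, and it may be negative.

**Claim 3.1.** *For $r\ge r_0$ we have $|w_{\boldsymbol q,r}|\le4a\|g\|/r_0$. Moreover, for every $\boldsymbol x\in\mathbb S^{d-1}$,*

$$\left|\,\mathbb E\big[w_{\boldsymbol q,r}(\boldsymbol v,\tau)\,h(\boldsymbol v,\tau;\boldsymbol x)\big]-\kappa\big(\|\boldsymbol x-\boldsymbol q\|^2/r^2\big)\right|\le4\|g\|e^{-(a-1)^2/2}.$$

*Proof.* Since $\sqrt{2s}\le1+s$, we have $|F_r|\le\|g\|$ and $|F_r'|\le\|g\|/r$. This bounds the weight.

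As $f(-a)=0$, averaging $wh$ over $\tau$ gives the value of $f$ at $\boldsymbol v^\top\boldsymbol x$ clipped to $[-a,a]$. This value is at most $\|g\|$ in modulus. It equals $F_r(\boldsymbol v^\top(\boldsymbol x-\boldsymbol q))$ unless $|\boldsymbol v^\top\boldsymbol x|>a-1$, an event of probability at most $2e^{-(a-1)^2/2}$. Finally, $\mathbb E\cos(\boldsymbol v^\top\boldsymbol u\sqrt{2s}/r)=e^{-s\|\boldsymbol u\|^2/r^2}$ for every vector $\boldsymbol u$. □

**Algorithm 1: The signed cap classifier in the local model**

*Parameters, used only by the server:* $k$, $r_0$, a ratio $\gamma>1$, and $g$.

1. Publicly draw, independently for each client $j$, a random cap $(\boldsymbol v_j,\tau_j)$ and a uniform class $\ell_j\in[L]$.
2. Client $j$ computes the bit $\mathbf 1_{\{y_j=\ell_j\}}h(\boldsymbol v_j,\tau_j;\boldsymbol x_j)$, flips it with probability $1/(e^\varepsilon+1)$, and sends the result $B_j$.
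3. The server forms the unbiased estimates $\tilde B_j=((e^\varepsilon+1)B_j-1)/(e^\varepsilon-1)$ and defines
$$\mathrm{score}_\ell(\boldsymbol q,r)=L\sum_{j:\ \ell_j=\ell}w_{\boldsymbol q,r}(\boldsymbol v_j,\tau_j)\,\tilde B_j .$$
4. Given $\boldsymbol q$, it scans the radii $r_0,\gamma r_0,\gamma^2r_0,\dots$ up to $2\gamma$, and returns the first class whose score reaches $k/2$. If there is none, it returns any class.

Step 2 is randomised response, so the protocol is $\varepsilon$-private.

For general $K$, we replace steps 1–3 as follows. The clients share $m=n^2$ random caps. Each computes its $L\times m$ table of counts, as in CapNN, and adds independent $\mathcal N(0,16m\ln n/\varepsilon^2)$ noise to the entries. The table has $\ell_2$-sensitivity at most $\sqrt{2m}$, so this Gaussian mechanism is $(\varepsilon,n^{-2})$-private [23]. The server adds up the tables into $(T_{\ell,i})$ and sets $\mathrm{score}_\ell(\boldsymbol q,r)=\frac1m\sum_iw_{\boldsymbol q,r}(\boldsymbol v_i,\tau_i)T_{\ell,i}$.

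## 4 Theoretical results

We first construct the function $g$, and then show that no protocol in the local model does better. The parameters $c>1$, $\theta\in[0,1/2)$, $L\ge2$ and $\delta>0$ are fixed, and implicit constants may depend on them. Balls are closed and Euclidean.

**Definition 4.1.** A query $\boldsymbol q$ is *decisive for class $\ell$* if there is an $r\in[r_0,2]$ such that $B_r(\boldsymbol q)$ contains at least $k$ data points and $B_{cr}(\boldsymbol q)$ contains at most $\theta k$ data points of classes other than $\ell$.

At such a query, kNN outputs $\ell$.

The variable $z$ of a profile is a squared distance in units of $r^2$. We want a profile of small cost that is large on $[0,1]$ and tiny on $[C,\infty)$, where $C\approx c^2$. A profile is analytic and bounded by its cost on the half-plane $\mathbb H=\{\operatorname{Re}z>0\}$. The following function describes how fast it can decay.

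**Lemma 4.2.** *Let $0\le b<C$, $\beta=b/C$ and $\mathcal S=(0,b]\cup[C,\infty)$. On $\mathbb H\setminus\mathcal S$, define with principal branches*

$$\zeta=\sqrt{\frac{z^2-b^2}{C^2-z^2}},\qquad\Psi=\beta+\frac2\pi\Big(\arctan\zeta-\beta\arctan\frac\zeta\beta\Big),\qquad U=\operatorname{Re}\Psi,$$

*omitting the last term of $\Psi$ if $b=0$. Then:*

1. *$U$ extends to a continuous function $\mathbb H\to[0,1]$. It equals $\beta$ on $(0,b]$ and $1$ on $[C,\infty)$, and tends to $0$ at every nonzero point of the imaginary axis.*
2. *$U$ is strictly increasing on $(b,C)$. If $b=0$, then $U(z)=\frac2\pi\arcsin(z/C)$ there.*
3. *There is a locally finite positive measure $\mu$ on $\mathcal S$ such that $U(z)=\int\Gamma(z,u)\,d\mu(u)$ on $\mathbb H$, where $\Gamma(z,u)=\ln\left|\frac{z+u}{z-u}\right|$.*

*Proof.* The map $z\mapsto\zeta$ is conformal from $\mathbb H\setminus\mathcal S$ onto $\mathbb H$, with inverse given by $z^2=(b^2+C^2\zeta^2)/(1+\zeta^2)$. The boundary point $\zeta=it$ corresponds to

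$$z\in(0,b]\ \text{ if }|t|<\beta,\qquad z\in i\mathbb R\ \text{ if }\beta<|t|<1,\qquad z\in[C,\infty)\ \text{ if }1<|t|\le\infty.\tag{2}$$

The function $\operatorname{Re}\arctan\zeta$ is bounded on $\mathbb H$, with boundary values $0$ for $|t|<1$ and $\pi/2$ for $|t|>1$. Together with the maximum principle, this gives part 1.

For part 2, note that $\zeta$ is positive and increasing on $(b,C)$, and that

$$\frac{d\Psi}{d\zeta}=\frac2\pi\cdot\frac{(1-\beta^2)\zeta^2}{(1+\zeta^2)(\beta^2+\zeta^2)}.\tag{3}$$

When $b=0$, we have $\arctan\zeta=\arcsin(z/C)$.

For part 3, we check that $U$ is superharmonic on $\mathbb H$. It is harmonic off $\mathcal S$, and attains its global maximum on $[C,\infty)$. The derivative (3) is negative at $\zeta=it$ for $0<|t|<\beta$. Hence $U\le\beta$ near each point of $(0,b)$, and these points are local maxima. The remaining point $b$ is removable, because $U$ is continuous.

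The Riesz decomposition theorem [24] states that a nonnegative superharmonic function on $\mathbb H$ is the sum of a nonnegative harmonic function and the Green potential of its Riesz measure. Here that measure is carried by $\mathcal S$, and $\Gamma$ is the Green function. The harmonic part lies between $0$ and $U$, so it is bounded and vanishes on the boundary except possibly at $0$ and $\infty$. It is therefore zero. □

Next, we discretise $\mu$. Write $\rho_\theta(C)=\frac2\pi\arcsin(1/C)$ if $\theta=0$, and $\rho_\theta(C)=1/C$ otherwise. The exponent (1) is $\rho=\rho_\theta(c^2)$.

**Lemma 4.3.** *Let $C>1$ and $\rho_\theta(C)<\rho'<1$. There is a real rational function $R$, whose poles are negative, such that $|R|\le1$ on $\overline{\mathbb H}$, $R(\infty)=0$ and $R\ge0$ on $[0,\infty)$. Moreover, with $M=\max_{[C,\infty)}R$:*

1. *if $\theta=0$, then $\min_{[0,1]}R>M^{\rho'}$;*
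2. *if $\theta>0$, then $R(z_0)>\max\{M^{\rho'},\max_{[0,1]}R\}$ for some $z_0\in(1,C)$.*

*Proof.* Take $U$ from Lemma 4.2, a compact set $J\subset(0,\infty)$, a point $z_0\in(b,C)$ and $\eta>0$. We claim that some finite sum $V(z)=\sum_i\alpha_i\Gamma(z,u_i)$, with $u_i\in\mathcal S$ and positive rational $\alpha_i$, satisfies

$$V\ge U-\eta\ \text{ on }J,\qquad V(z_0)\le U(z_0)+\eta.\tag{4}$$

Indeed, the continuous functions $\int_{[1/A,A]}\min\{\Gamma(z,u),A\}\,d\mu(u)$ increase to $U$ as $A\to\infty$. By Dini's theorem, they do so uniformly on $J$. Fix a large $A$ that also exceeds $\sup_{u\in\mathcal S}\Gamma(z_0,u)$. Approximate the integral by a Riemann sum with rational weights, uniformly on $J\cup\{z_0\}$. Removing the truncation can only increase the sum, and leaves its value at $z_0$ unchanged. This proves (4). Note also that $V\ge0$ on $(0,\infty)$.

We will choose a function $\phi\ge0$ and a rational $t>0$, and set

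$$R(z)=e^{-Dt\phi(z)}\prod_i\Big(\frac{z-u_i}{z+u_i}\Big)^{D\alpha_i},$$

where $D>0$ makes $Dt$ and all the $D\alpha_i$ even integers. Then $R=e^{-D(V+t\phi)}$ on $(0,\infty)$. In both cases below, $e^{-\phi}$ is rational with a negative pole, vanishes at infinity, and has modulus at most $1$ on $\overline{\mathbb H}$. This gives the general properties of $R$.

*Case $\theta=0$.* Take $b=0$, $z_0=1$ and $\phi(z)=\ln(1+z)$. Choose $t$ with $U(1)+t\phi(1)<\rho'$, and let $J=\{z\ge C:t\phi(z)\le1\}$. By (4), $V+t\phi\ge1-\eta$ on $[C,\infty)$. For small $\eta$ we also have $V(1)+t\phi(1)<\rho'(1-\eta)$, so $R(1)>M^{\rho'}$. All the $u_i$ are at least $C$, so $R$ decreases on $[0,1]$.

*Case $\theta>0$.* Take $b\in(1,C)$ with $\beta<\rho'$, and $\phi(z)=\ln\frac{(z+C)^2}{Cz}$. This function is strictly decreasing on $(0,C]$, and tends to infinity at $0$ and at $\infty$. Choose $t$ with $\beta+t\phi(b)<\rho'$. By continuity, some $z_0\in(b,C)$ satisfies

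$$U(z_0)+t\phi(z_0)<\min\{\rho',\ \beta+t\phi(1)\}.$$

Let $J=\{z>0:t\phi(z)\le1\}$. By (4), $V+t\phi$ is at least $1-\eta$ on $[C,\infty)$, and at least $\min\{1,\beta+t\phi(1)-\eta\}$ on $(0,1]$. For small $\eta$, its value at $z_0$ is below both $\rho'(1-\eta)$ and this minimum. Since $R(0)=0$, part 2 follows. □

Powers of $R$ give the profiles we need.

**Lemma 4.4.** *Let $C>1$ and $\rho_\theta(C)<\rho'<1$. For every sufficiently large $\Lambda$ there is a $g$ with $\|g\|\le\Lambda^{\rho'}$ whose profile satisfies, as $\Lambda\to\infty$,*

$$\kappa\ge0\ \text{ on }[0,\infty),\qquad\kappa\ge1-o(1)\ \text{ on }[0,1],\qquad\kappa\le\Lambda^{\rho'-1}\ \text{ on }[C,\infty).$$

*If $\theta>0$, then also $\kappa\le1$ on $[0,\infty)$.*

*Proof.* Take $R$ and $M\in(0,1)$ from Lemma 4.3, and let $j=\lceil\ln\Lambda/\ln(1/M)\rceil$. We may assume $j\ge5$. The function $R^j$ is the Laplace transform of the real function

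$$g_j(s)=\frac1{2\pi}\int_{\mathbb R}R(i\xi)^je^{is\xi}\,d\xi,$$

which is continuous and vanishes for $s\le0$.

On the imaginary axis, $|R(i\xi)|\le\min\{1,O(1/|\xi|)\}$, and the first three derivatives of $R$ are bounded. Differentiating under the integral gives $|g_j'|=O(1)$. Integrating by parts three times gives $|g_j(s)|=O(j^3/s^3)$. Hence $|g_j(s)|=O(j^3)\min\{s,s^{-3}\}$, and both $g_j(s)$ and $g_j(s)/s$ have cost $O(j^3)$.

If $\theta=0$, let $H=\min_{[0,1]}R$ and $Z=H^j$. Take $g=g_j/Z$. Then $\kappa=R^j/Z$ is nonnegative, and at least $1$ on $[0,1]$.

If $\theta>0$, fix $H$ strictly between $\max\{M^{\rho'},\max_{[0,1]}R\}$ and $R(z_0)$. Then $Z=\int_0^\infty R^j=\Omega(H^j)$. Take $g(s)=g_j(s)/(sZ)$, so that

$$\kappa(z)=\frac1Z\int_z^\infty R(u)^j\,du\in[0,1].$$

On $[0,1]$ we have $1-\kappa\le(\max_{[0,1]}R)^j/Z=o(1)$.

In both cases $H>M^{\rho'}$, so $\|g\|=O(j^3H^{-j})=o(\Lambda^{\rho'})$. Since $R^2$ is integrable on $[0,\infty)$, in both cases $\kappa=O(M^j/Z)=o(\Lambda^{\rho'-1})$ on $[C,\infty)$. □

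The function $g$ must change sign to achieve this. If $g\ge0$, Hölder's inequality gives $\kappa(1)\le\kappa(0)^{1-1/C}\kappa(C)^{1/C}$, which is the log-convexity behind the LSH lower bound of [5]. It forces $\rho'\ge1/C$, and it is incompatible with the additional requirement $\kappa\le1$.

**Theorem 4.5.** *Let $\Lambda=r_0N/\ln^2n$ be sufficiently large, and suppose that*

$$k\ge n\,\Lambda^{\rho-1+\delta}.$$

*There are choices of $\gamma$ and $g$ such that, for every dimension, dataset and decisive query, the signed cap classifier is correct with probability at least $1-1/n$. This holds for the $\varepsilon$-private one-bit protocol in the local model, and for the $(\varepsilon,n^{-2})$-private protocol with any $K\le n$.*

*Proof.* Fix $\gamma\in(1,c)$ so that $C=(c/\gamma)^2$ satisfies $\rho_\theta(C)<\rho+\delta$. Fix $\rho'$ strictly between $\rho_\theta(C)$ and $\min\{1,\rho+\delta\}$, and take $g$ from Lemma 4.4. Since $\Lambda\le r_0n$, we know that $n$ is large and that only $O(\ln n)$ radii are scanned.

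By Claim 3.1, the weights are bounded by $W=4\Lambda^{\rho'}\ln n/r_0$. We claim that each score is within $O(W\sqrt K\ln n/\varepsilon)$ of its mean, with probability at least $1-n^{-2}$.

- In the local model, the score is a sum of $n$ independent terms bounded by $2LW/\varepsilon$, and Hoeffding's inequality applies.
- For general $K$, the noiseless score is an average of $n^2$ independent terms bounded by $Wn$, and Hoeffding's inequality applies again. Given the caps, the added noise is Gaussian with standard deviation at most $4W\sqrt{K\ln n}/\varepsilon$.

Now $W\sqrt K\ln n/\varepsilon=4n\Lambda^{\rho'-1}$, and the bias in Claim 3.1 is at most $\Lambda^{\rho'-1}$. So, with probability at least $1-1/n$, all classes $\ell$ and all scanned radii $r'$ satisfy

$$\mathrm{score}_\ell(\boldsymbol q,r')=\sum_{j:\ y_j=\ell}\kappa\big(\|\boldsymbol x_j-\boldsymbol q\|^2/r'^2\big)\pm O(n\Lambda^{\rho'-1}).\tag{5}$$

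The error term is $o(k)$.

Let $\boldsymbol q$ be decisive for $\ell$ with radius $r$, and let $r_1\in[r,\gamma r)$ be a scanned radius. For $r'\le r_1$, a point outside $B_{cr}(\boldsymbol q)$ has $\|\boldsymbol x_j-\boldsymbol q\|^2/r'^2\ge C$. Together, such points contribute $o(k)$ to (5).

Inside $B_{cr}(\boldsymbol q)$, a class other than $\ell$ has no points if $\theta=0$. Otherwise it has at most $\theta k$ points, each contributing at most $1$. Its score is thus at most $(\theta+o(1))k<k/2$ at all scanned radii up to $r_1$. The score of $\ell$ at $r_1$ is at least $(1-\theta-o(1))k>k/2$. □

With the profile for $\theta>0$, equation (5) also counts neighbours. Take $K=1$, a constant $\varepsilon$ and $r_0=n^{-o(1)}$. The score then lies between $1-o(1)$ times the class count in $B_{r'}(\boldsymbol q)$ and the class count in $B_{cr'}(\boldsymbol q)$, up to an additive $n^{1/c^2+\delta}$. This is the bound compared with [6, 7] in section 2.

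We turn to lower bounds. The filter imitates a large power of $e^{-U}$. The hard dataset comes from a large power of $e^{U}$.

**Lemma 4.6.** *In Lemma 4.2, let $b<1<C$. For every $T>0$ there is a signed measure $\nu$ on $\{1\}\cup\mathcal S$ such that*

$$\nu(\{1\})=e^{-T(1-U(1))},\qquad|\nu|((0,b])\le e^{-T(1-\beta)},\qquad|\nu|(\mathcal S)\le1,$$

*and $\left|\int e^{-sz}\,d\nu(z)\right|\le e^{-T}$ for all $s\ge0$.*

*Proof.* As a function of $\zeta\in\mathbb H$, the function $e^{T(\Psi-1)}e^{-sz}$ is bounded and analytic. It is continuous up to the boundary except at finitely many points. Apply the Poisson formula at the point corresponding to $z=1$. For a probability measure $\omega$ on the boundary that does not depend on $s$, it gives

$$e^{-T(1-U(1))}e^{-s}=\int e^{T(\Psi-1)}e^{-sz}\,d\omega .$$

Split the boundary as in (2). Where $z$ is imaginary, the integrand has modulus $e^{-T}$. Elsewhere $z\in\mathcal S$ is real, and $|e^{T(\Psi-1)}|$ equals $e^{-T(1-\beta)}$ over $(0,b]$ and $1$ over $[C,\infty)$.

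Let $\nu$ consist of the stated atom at $1$, together with the image under $z$ of $-\operatorname{Re}(e^{T(\Psi-1)})\,d\omega$ restricted to $\{z\in\mathcal S\}$. Taking real parts in the formula finishes the proof. □

We realise $\nu$ on the cube $\{\pm d^{-1/2}\}^d\subset\mathbb S^{d-1}$. Given $\eta>0$, let $Q_{\boldsymbol q,z}$ be the law obtained by flipping each coordinate of $\boldsymbol q$ independently with probability $(1-e^{-\eta z})/2$. Averaging against $Q_{\boldsymbol q,z}$ multiplies Walsh characters of degree $s$ by $e^{-\eta sz}$. For uniform $\boldsymbol q$ and any $f$ on the cube, Parseval's identity therefore gives

$$\mathbb E_{\boldsymbol q}\Big(\int Q_{\boldsymbol q,z}f\,d\nu(z)\Big)^2\le e^{-2T}\,\mathbb E f^2.\tag{6}$$

The next lemma turns this into a bound on information.

**Lemma 4.7.** *Let $P_{\boldsymbol q}$ and $P'_{\boldsymbol q}$ be distributions on a finite set, indexed by a random $\boldsymbol q$. Suppose that $\mathbb E_{\boldsymbol q}(P_{\boldsymbol q}f-P'_{\boldsymbol q}f)^2\le\lambda^2$ whenever $0\le f\le1$. If $\mathcal W$ is an $\varepsilon$-private channel that does not depend on $\boldsymbol q$, then*

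$$\mathbb E_{\boldsymbol q}\,\mathrm{KL}(\mathcal WP_{\boldsymbol q}\,\|\,\mathcal WP'_{\boldsymbol q})\le3\varepsilon^2\lambda^2 .$$

*Proof.* Let $\mathcal W_o$ be the probability of the output $o$, as a function of the input, and let $m_o$ be its minimum. For continuous outputs, use densities. Privacy gives $0\le\mathcal W_o-m_o\le(e^\varepsilon-1)m_o$. Bounding KL by $\chi^2$, the left side is at most

$$\sum_o\frac{\mathbb E_{\boldsymbol q}(P_{\boldsymbol q}\mathcal W_o-P'_{\boldsymbol q}\mathcal W_o)^2}{m_o}\le(e^\varepsilon-1)^2\lambda^2\sum_om_o\le3\varepsilon^2\lambda^2.\qquad□$$

**Theorem 4.8.** *There are constants $r_*,A>0$ with the following property. Suppose that $r_0\le r_*$, $d\ge A\ln n$ and*

$$1\le k\le n\,N^{\rho-1-\delta},\qquad N=\varepsilon\sqrt n .$$

*Then every one-shot $\varepsilon$-private protocol in the local model errs with probability at least $1/2-o(1)$, as $N\to\infty$, on some dataset and decisive query.*

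*Proof.* Choose $C>c^2$ and $b\in[0,1)$, with $b=0$ if $\theta=0$, so that $U(1)>\rho-\delta$. This is possible by Lemma 4.2, since $U(1)=\frac2\pi\arcsin(1/C)$ when $b=0$, and $U(1)>b/C$ in general. As $C>c^2$, there are constants $\eta,r_*>0$ with

$$2(1-e^{-\eta})<r_*^2\qquad\text{and}\qquad c^2r_*^2<2(1-e^{-\eta C}).\tag{7}$$

Apply Lemma 4.6 with $e^T=N\ln N$, and put $p=(k/n)\ln N$. By the hypothesis on $k$, we have $p=o(\nu(\{1\}))$. Scale $\nu$ down so that $\nu(\{1\})=p$. For large $N$, its total variation is now at most $1/2$, inequality (6) still holds, and

$$|\nu|((0,b])\le p\,e^{-T(U(1)-\beta)}=o(k/n).\tag{8}$$

Call two of the classes $+$ and $-$. For a sign $\sigma$, define a distribution $P_{\boldsymbol q,\sigma}$ on labelled points of the cube from three parts:

- the measure $\int Q_{\boldsymbol q,z}\,d\nu^+(z)$, with label $\sigma$;
- the measure $\int Q_{\boldsymbol q,z}\,d\nu^-(z)$, with label $-\sigma$;
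- the remaining mass, spread uniformly over the cube (that is, $z=\infty$) with a uniform sign as label.

Draw $\boldsymbol q$ and $\sigma$ uniformly, and give the clients independent records from $P_{\boldsymbol q,\sigma}$.

*The query is decisive for $\sigma$ with probability $1-o(1)$.* Under $Q_{\boldsymbol q,z}$, the squared distance to $\boldsymbol q$ has mean $2(1-e^{-\eta z})$. Take $A$ large. By (7) and Hoeffding's inequality, with probability $1-o(1)$ all records with $z=1$ lie in $B_{r_*}(\boldsymbol q)$, and all records with $z\ge C$ lie outside $B_{cr_*}(\boldsymbol q)$.

The number of records with $z=1$ is binomial with mean $k\ln N$, so it is at least $k$ with probability $1-o(1)$. All of them have label $\sigma$. The remaining records have $z\le b$. There are none if $\theta=0$. Otherwise, by (8) and Markov's inequality, there are at most $\theta k$ of them with probability $1-o(1)$.

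*The server cannot find $\sigma$.* For every $f$,

$$P_{\boldsymbol q,+}f-P_{\boldsymbol q,-}f=\int Q_{\boldsymbol q,z}\big(f(\cdot,+)-f(\cdot,-)\big)\,d\nu(z).$$

By (6), Lemma 4.7 applies with $\lambda=e^{-T}$. Fix the public randomness. The messages are independent given $\boldsymbol q$ and $\sigma$. Hence the KL divergence between the two laws of the transcript, averaged over $\boldsymbol q$, is at most $3n\varepsilon^2e^{-2T}=3/\ln^2N$.

By Pinsker's inequality, a server that sees $\boldsymbol q$ and the transcript outputs $\sigma$ with probability at most $1/2+o(1)$. Some decisive instance therefore has error probability at least $1/2-o(1)$. □

Finally, we allow the clients to speak repeatedly, in an adaptive order, on a shared board. Such an *interactive* protocol is $\varepsilon$-private if, for every value of the public randomness, its whole transcript (a finite string) is $\varepsilon$-private in each record. As before, the query arrives after the protocol ends. The instance above is no longer suitable, since early rounds could locate $\boldsymbol q$. We hide it inside a uniform background.

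**Theorem 4.9.** *Suppose that $r_0\le1/(2c)$, $d\ge32\ln n$ and*

$$1\le k\le n\,N^{-1+1/(700c^2)},\qquad N=\varepsilon\sqrt n .$$

*Then every interactive $\varepsilon$-private protocol in the local model errs with probability at least $1/2-o(1)$, as $N\to\infty$, on some dataset and decisive query. This holds even for $\theta=0$.*

*Proof.* For an integer $T$, consider the cube of dimension $32T$ with its uniform measure $u$. Let $B_1$ and $B_2$ be the Hamming balls around $\boldsymbol q$ of radii $2T$ and $4T$. Put $\alpha=u(B_2)$ and $\lambda_T=\alpha e^{-T}$. Then $e^{-24T}\le\lambda_T\le e^{-T}$ and $\lambda_{T+1}\ge e^{-24}\lambda_T$.

Take the least $T$ with $\lambda:=\lambda_T\le1/(N\ln N)$. For large $N$, we have $\lambda=\Theta(1/(N\ln N))$ and $(\ln N)/24\le T\le\ln n$. In particular, the cube embeds in $\mathbb S^{d-1}$.

Apply Lemma 4.6 with $b=0$ and $C=16c^2$, and let $\eta=(\ln2)/C$. We use three facts.

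- For $z\ge C$, the flip probability is at least $1/4$. Hoeffding's inequality gives $Q_{\boldsymbol q,z}(B_2)\le e^{-T}$.
- The density of $Q_{\boldsymbol q,z}$ with respect to $u$ decreases with the distance from $\boldsymbol q$. It is thus at most $1/\alpha$ outside $B_2$.
- For $i<4T$, we have $\binom{32T}{i}\le\frac17\binom{32T}{i+1}$. Hence $u(B_1)\le7^{-2T}\alpha\le\lambda$.

Give label $-\sigma$ the measure $\frac12u|_{B_1^c}$, and give label $\sigma$ the measure

$$\frac u2+\frac\alpha2\Big(\nu(\{1\})\,Q_{\boldsymbol q,1}+\int_{[C,\infty)}Q_{\boldsymbol q,z}|_{B_2^c}\,d\nu(z)\Big).$$

The latter is nonnegative by the second fact. Let $P_0$ be the uniform distribution on points and signs. By the other two facts, our labelled measure differs from $P_0$ by $\frac\alpha2\int Q_{\boldsymbol q,z}\,d\nu(z)$ on label $\sigma$, plus a remainder of total variation at most $\lambda$. Its mass is $1+O(\lambda)$, by the case $s=0$ of Lemma 4.6. Let $P_{\boldsymbol q,\sigma}$ be its normalisation. By (6),

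$$\mathbb E_{\boldsymbol q}(P_{\boldsymbol q,\sigma}f-P_0f)^2=O(\lambda^2)\qquad\text{whenever }0\le f\le1.\tag{9}$$

Draw $\boldsymbol q$ and $\sigma$ uniformly, and draw the records independently from $P_{\boldsymbol q,\sigma}$. Let $r=1/(2c)$. The ball $B_{cr}(\boldsymbol q)$ meets the cube in $B_1$, so it contains no record of label $-\sigma$.

By Markov's inequality, $Q_{\boldsymbol q,1}(B_r(\boldsymbol q))\ge1/2$. The mass of $B_r(\boldsymbol q)$ is therefore at least $\lambda e^{TU(1)}/5$. Since $U(1)\ge1/(8\pi c^2)$, this is

$$\Omega\big(N^{-1+1/(604c^2)}/\ln N\big)=\omega(k/n).$$

So $\boldsymbol q$ is decisive for $\sigma$ with probability $1-o(1)$.

Fix the public randomness. Let $\Pi_0$ and $\Pi$ be the laws of the transcript when all records come from $P_0$ and from $P_{\boldsymbol q,\sigma}$, respectively. Let $\Pi_j$ be its law when record $j$ comes from $P_{\boldsymbol q,\sigma}$ and the others from $P_0$. The probability of a transcript is a product with one factor per client, each depending only on that client's record. Hence $\Pi_0/\Pi=\prod_j\Pi_0/\Pi_j$, and

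$$\mathrm{KL}(\Pi_0\|\Pi)=\sum_j\mathrm{KL}(\Pi_0\|\Pi_j).$$

When the other records come from $P_0$, the map from record $j$ to the transcript is an $\varepsilon$-private channel that does not depend on $\boldsymbol q$. By (9) and Lemma 4.7, the sum has expectation $O(n\varepsilon^2\lambda^2)=o(1)$.

For both values of $\sigma$, the transcript is thus within $o(1)$ of $\Pi_0$ in total variation, on average over $\boldsymbol q$. We conclude as in Theorem 4.8. □

## 5 Conclusions

We determined the exponent of the smallest $k$ for which high-dimensional kNN can be imitated by a one-shot protocol in the local model. For this task, the results answer the questions raised in [1]. The hash can be as simple as one cap of random size per client. The gain comes from the filter, whose signed weights cancel the contribution of distant points.

Several questions remain. When a few clients hold many points each, we do not know whether Theorem 4.5 is tight. With interaction, we determine the exponent $\rho$ only up to a constant factor. Our lower bounds concern the worst decisive query, and the average risk may be governed by a smaller exponent.

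On the practical side, the results are asymptotic and we have not tested the filter on data. It also reads every client's bit to answer a query. It would be useful to reach the same accuracy with sparse hashes and sublinear query time.

## References

[1] A. C. W. da Cunha, D. Rivet, P. B. Serafim, C. Xu and E. Natale. "Supervised Classification in Federated Learning via Locality-Sensitive Filters".

[2] P. Ram and K. Sinha. "Federated Nearest Neighbor Classification with a Colony of Fruit-Flies". In: *AAAI*. 2022. arXiv:2112.07157.

[3] S. Dasgupta, C. F. Stevens and S. Navlakha. "A neural algorithm for a fundamental computing problem". In: *Science* 358 (2017).

[4] A. Andoni and P. Indyk. "Near-Optimal Hashing Algorithms for Approximate Nearest Neighbor in High Dimensions". In: *FOCS*. 2006.

[5] R. O'Donnell, Y. Wu and Y. Zhou. "Optimal Lower Bounds for Locality-Sensitive Hashing (Except When q is Tiny)". In: *ACM Transactions on Computation Theory* 6 (2014).

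[6] A. Andoni, P. Indyk, S. Mahabadi and S. Narayanan. "Differentially Private Approximate Near Neighbor Counting in High Dimensions". In: *NeurIPS*. 2023.

[7] M. Aumüller, F. Boninsegna and F. Silvestri. "Differentially Private High-Dimensional Approximate Range Counting, Revisited". In: *FORC*. 2025.

[8] T. Christiani. "A Framework for Similarity Search with Space-Time Tradeoffs using Locality-Sensitive Filtering". In: *SODA*. 2017.

[9] L. Becchetti, A. Clementi, L. Gualà, E. Natale, L. Pepè Sciarria and A. Straziota. "A Tour of Locality Sensitive Filtering on the Sphere". 2026. arXiv:2604.24323.

[10] B. Coleman and A. Shrivastava. "A One-Pass Distributed and Private Sketch for Kernel Sums with Applications to Machine Learning at Scale". In: *CCS*. 2021.

[11] T. Wagner, Y. Naamad and N. Mishra. "Fast Private Kernel Density Estimation via Locality Sensitive Quantization". In: *ICML*. 2023.

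[12] T. Berrett and C. Butucea. "Classification under local differential privacy". 2019. arXiv:1912.04629.

[13] A. Auddy, T. T. Cai and A. Chakraborty. "Minimax and Adaptive Transfer Learning for Nonparametric Classification under Distributed Differential Privacy Constraints". 2024. arXiv:2406.20088.

[14] J. C. Duchi, M. I. Jordan and M. J. Wainwright. "Minimax Optimal Procedures for Locally Private Estimation". In: *Journal of the American Statistical Association* 113 (2018).

[15] A. Edmonds, A. Nikolov and J. Ullman. "The Power of Factorization Mechanisms in Local and Central Differential Privacy". In: *STOC*. 2020.

[16] Y. Dagan and V. Feldman. "Interaction is Necessary for Distributed Learning with Privacy or Communication Constraints". In: *STOC*. 2020.

[17] J. Duchi and R. Rogers. "Lower Bounds for Locally Private Estimation via Communication Complexity". In: *COLT*. 2019.

[18] Y. Polyanskiy, A. T. Suresh and Y. Wu. "Sample complexity of population recovery". In: *COLT*. 2017.

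[19] A. De, R. O'Donnell and R. A. Servedio. "Sharp Bounds for Population Recovery". In: *Theory of Computing* 16 (2020).

[20] G. Valiant. "Finding Correlations in Subquadratic Time, with Applications to Learning Parities and the Closest Pair Problem". In: *Journal of the ACM* 62 (2015).

[21] D. J. Newman. "Rational approximation to $|x|$". In: *Michigan Mathematical Journal* 11 (1964).

[22] A. Rahimi and B. Recht. "Random Features for Large-Scale Kernel Machines". In: *NIPS*. 2007.

[23] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[24] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
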